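# Nearly tight universal bounds for the tail probabilities of finite Markov chains with lattice observables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a finite state space, an integer-valued observable, and $\varepsilon>0$. We prove that the tail probability of the sum of the observable along a Markov chain is determined within a factor $1+\varepsilon$ by one finite formula in piecewise algebraic functions, exponentials, and logarithms. The formula holds for every length, threshold, initial distribution, and transition matrix, with no mixing assumption. It can be evaluated in a constant number of real operations if root extraction for polynomials of bounded degree is allowed. The same is true of every convergent sum of nonnegative products of powers and factorials under fixed integer linear constraints. For a real observable of the state, such a formula exists if and only if the values lie in an arithmetic progression. These are existence theorems: we do not estimate the length of the formulas.

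## 1. Introduction

Let $X_0,X_1,\dots$ be a Markov chain on $\{1,\dots,d\}$ with initial distribution $\nu$ and transition matrix $P$. For an observable $f$, put
$$
S_n:=\sum_{i=1}^n f(X_{i-1},X_i),\qquad T_{n,k}(\nu,P):=\Pr\{S_n\le k\}.
$$
Such probabilities govern hypothesis testing and coding for sources with memory. The binomial tail is the simplest example.

Zhu, Li, and Hayashi [1] formulated three criteria for a pair of bounds $T^\downarrow\le T\le T^\uparrow$. They are related to criteria of Watanabe and Hayashi [2] for Markov chains.

- **(C1) Computability.** The bounds can be evaluated in $O(1)$ operations.
- **(C2) Universal boundedness.** The ratio $T^\uparrow/T^\downarrow$ is at most a constant that does not depend on $n$, $k$, or the probabilities.
- **(C3) Asymptotic tightness.** The ratio tends to 1 in the regime of large deviation.

They met all three for the binomial distribution, with the constant $89/44$, and proposed extending the result to other distributions, such as the multinomial. The question addressed here is how far such bounds exist.

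For Markov chains, the known results are of two kinds. Finite-length inequalities give exponential bounds, either in terms of a spectral gap [3] or with the optimal exponent [2, 4]. Strong large deviation theorems give the exact prefactor as $n\to\infty$ for a fixed ergodic chain [5], extending the Bahadur–Rao theorem [6]. Neither kind gives (C2). That criterion covers transition probabilities that are arbitrarily small compared with $1/n$. The chain then need not mix by time $n$, and the law of $S_n$ need not be unimodal or close to a Gaussian or Poisson law. Coefficient asymptotics for rational generating functions [7, 8] likewise concern a fixed function and restricted directions.

We prove that (C1) and (C2) can be met for every fixed $d$ and every fixed integer-valued $f$, with any constant $1+\varepsilon$. When $f$ is a scalar function of the state with span 1, the bounds can be chosen to satisfy (C3) as well at every positive transition matrix. We also prove a converse. If the values of $f$ do not lie in an arithmetic progression, then no formula satisfies (C2), already for a trinomial distribution. The meanings of "formula" and "operation" are given in Section 2.

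The proof writes $T_{n,k}$ as a finite sum of integrals, of fixed dimension, of probabilities that independent Poisson variables satisfy linear equations. We approximate these probabilities uniformly and then show that our class of formulas is closed under integration up to a factor $1+\varepsilon$. The second step is modelled on the integration theory of subanalytic functions [9, 10]. Its new feature is that the integrand contains exponentials and powers with unbounded integer exponents.

Section 2 states the results, and Section 3 collects facts about semialgebraic functions. Sections 4 and 5 treat Poisson sums and integrals. Section 6 derives the tail bounds, Section 7 proves the converse, and Section 8 concludes.

## 2. Summary of results

### 2.1. Closed forms

A set is *semialgebraic* if it is described by finitely many polynomial equations and inequalities. A function is semialgebraic if its graph is. We call a function of $b\in\mathbb Z^r$ and $p\in\mathbb R^m$ *basic* if it has the form
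$$
\chi(b)\,A\,e^{g}\prod_{i=1}^r\xi_i^{\,b_i}\prod_{l}\ln B_l . \tag{1}
$$
Here $A\ge0$, $g$, $\xi_i>0$, and $B_l\ge1$ are finitely many semialgebraic functions of $(b,p)\in\mathbb R^{r+m}$. The factor $\chi$ is the indicator of a union of residue classes modulo some $q\in\mathbb N$. A *closed form of modulus $q$* is a finite sum of such functions.

The bounds of [1] are basic functions of $b=(n,k)$ and $p$, because
$$
e^{-nD(k/n\|p)}=\Bigl(\frac{np}{k}\Bigr)^k\Bigl(\frac{n(1-p)}{n-k}\Bigr)^{n-k}.
$$
A closed form can be evaluated with a fixed number of the following operations: arithmetic, comparison, $\exp$, $\ln$, reduction of $b$ modulo $q$, and extraction of a real root of a polynomial of bounded degree. We use (C1) in this sense. The last operation takes the place of the square roots in [1].

A function $F$ with values in $[0,\infty]$ is *approximable* if there is a $q$ such that, for every $\varepsilon>0$, some closed form $G$ of modulus $q$ satisfies
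$$
G\le F\le(1+\varepsilon)G\quad\text{wherever }F<\infty. \tag{2}
$$
Functions defined only on a semialgebraic set are extended by zero.

### 2.2. Evaluation of the tail probability

For a vector-valued observable, $S_n\le k$ is understood coordinatewise.

**Theorem 2.1.** *Fix $d,r\in\mathbb N$ and $f:\{1,\dots,d\}^2\to\mathbb Z^r$. Then $T_{n,k}(\nu,P)$ is approximable. Thus for every $\varepsilon>0$ there is a closed form $G$ such that*
$$
G(n,k,\nu,P)\le T_{n,k}(\nu,P)\le(1+\varepsilon)\,G(n,k,\nu,P)
$$
*for all $n\in\mathbb N$, all $k\in\mathbb Z^r$, all distributions $\nu$, and all stochastic matrices $P$.*

The observables $-f$ and $(f,-f)$ give the same statement for upper tails and point probabilities. Finite hidden Markov models are included, since the hidden state and the output together form a finite chain.

Logarithmic factors do occur. If a simple random walk on $\mathbb Z^2$ is frozen with probability $1/n$ at each step, then $\Pr\{S_n=0\}$ has order $(\ln n)/n$.

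**Theorem 2.2.** *Suppose $f(i,j)=f(j)\in\mathbb Z$ and the differences $f(i)-f(j)$ have greatest common divisor 1. For every $\varepsilon>0$ there are $O(1)$-computable bounds with*
$$
T^\downarrow_{n,k}\le T_{n,k}\le T^\uparrow_{n,k}\le(1+\varepsilon)T^\downarrow_{n,k}
$$
*for all $n,k,\nu,P$, and with the following further property. Fix $\nu$, a matrix $P$ with positive entries, and a value of $k/n$ strictly between $\min f$ and the stationary mean of $f$. Then $T^\uparrow_{n,k}/T^\downarrow_{n,k}=1+O(n^{-1/2})$.*

Theorem 2.1 also gives the form of the exact asymptotics for chains that are reducible or periodic, or that degenerate as $n$ grows.

**Corollary 2.3.** *In Theorem 2.1, let $\nu$ and $P$ be semialgebraic functions of $n$, and let $k=\lfloor an\rfloor$ with $a\in\mathbb Q^r$. There is a $q$ such that, on each residue class of $n$ modulo $q$, either $T_{n,k}$ is eventually zero or*
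$$
T_{n,k}\sim c\,n^{\alpha}(\ln n)^{\beta}\exp\bigl[\gamma n\ln n+Q(n^{1/N})\bigr]. \tag{3}
$$
*Here $c>0$, $\alpha,\gamma\in\mathbb Q$, $\beta\in\mathbb N_0$, $N\in\mathbb N$, and $Q$ is a real polynomial.*

### 2.3. Evaluation of factorial sums

Theorem 2.1 follows from a result that does not mention Markov chains.

**Theorem 2.4.** *Fix $M\in\mathbb Z^{r\times m}$ and $e_1,\dots,e_m\in\mathbb Z$. Then*
$$
\sum_{x\in\mathbb N_0^m:\ Mx=b}\ \prod_{j=1}^m\theta_j^{x_j}(x_j!)^{e_j} \tag{4}
$$
*is an approximable function of $b\in\mathbb Z^r$ and $\theta\in[0,\infty)^m$.*

An inequality constraint is expressed by a slack variable with $\theta_j=1$ and $e_j=0$. The factorial of an integer linear form is expressed by one more variable and one more equation. Hence (4) covers sums of products of binomial and multinomial coefficients over the integer points of a polyhedron with fixed rational normals.

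### 2.4. Nonlattice observables

The converse holds for a much larger class of formulas. A structure on the real field is *o-minimal* if each of its definable subsets of $\mathbb R$ is a finite union of points and intervals [11]. The real field with $\exp$ is o-minimal [12], and it remains so when the Gaussian distribution function is added [13].

**Theorem 2.5.** *Suppose the real numbers $f(1),\dots,f(d)$ do not lie in an arithmetic progression. Let $X_1,X_2,\dots$ be independent with distribution $p$, and let $S_n=\sum_{i\le n}f(X_i)$. Let $G$ be definable in an o-minimal structure containing $\exp$. Then there are no vectors $\omega(n,y)$ of fixed dimension and numbers $C(n,y)<\infty$ such that*
$$
G(\omega(n,y),p)\le\Pr\{S_n\le y\}\le C(n,y)\,G(\omega(n,y),p) \tag{5}
$$
*for all $n\in\mathbb N$, $y\in\mathbb R$, and $p$.*

The map $\omega$ is arbitrary, so any rounding or other preprocessing of $n$ and $y$ is permitted. The factor may even depend on $n$ and $y$. Rounding of quantities that depend on $p$ is not covered.

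If the values of $f$ lie in $c+h\mathbb Z$ with $h>0$, then Theorem 2.1 applies with $k=\lfloor(y-cn)/h\rfloor$. The two theorems therefore determine exactly which real observables of the state admit universal closed-form bounds.

## 3. Semialgebraic functions

### 3.1. Preliminary results

We use the following standard facts [11].

- First-order definitions, derivatives, and limits preserve semialgebraicity.
- A point can be chosen semialgebraically from each nonempty member of a semialgebraic family.
- Finitely many semialgebraic conditions on $(p,t)$ divide the $t$-line into a bounded number of points and open intervals. The endpoints are semialgebraic in $p$ or infinite. One can arrange that given semialgebraic functions are $C^1$ in $t$ on each interval.

We also use the semialgebraic case of the preparation theorem of van den Dries and Speissegger [14].

**Proposition 3.1** ([14]). *Let $F_1,\dots,F_N$ be semialgebraic functions of $(p,t)\in\mathbb R^m\times\mathbb R$, and let $\varepsilon>0$. Then $\mathbb R^{m+1}$ is covered by finitely many semialgebraic sets, on each of which*
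$$
t\neq\vartheta(p),\qquad F_i(p,t)=a_i(p)\,|t-\vartheta(p)|^{\alpha_i}u_i(p,t),\qquad|u_i-1|<\varepsilon,
$$
*with semialgebraic $\vartheta,a_i,u_i$ and constants $\alpha_i\in\mathbb Q$.*

By (1), approximability is preserved under sums and products, semialgebraic substitutions for $p$, integer affine substitutions for $b$, and definition by finitely many semialgebraic cases. To prove (2), it suffices to obtain a relative error $O(\varepsilon)$ with an implied constant independent of $\varepsilon$ and of the variables.

### 3.2. A bound on oscillation

*Globally subanalytic* functions are those definable from the field operations and analytic functions restricted to compact boxes. They include semialgebraic functions and the restriction of $\ln$ to $[1/2,2]$. Such a function of one variable $R$ is either eventually zero or asymptotic to $cR^\gamma$ with $c\ne0$ and $\gamma\in\mathbb Q$ [15].

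**Lemma 3.2.** *For each globally subanalytic function $\Gamma(p,s)$ there is a constant $C\ge1$ with the following property. If $\Gamma(p,\cdot)$ is $C^1$ on $[s_1,s_2]\subset(0,\infty)$ and $|s\,\partial_s\Gamma|\le\kappa$ there, then $|\Gamma(p,s_2)-\Gamma(p,s_1)|\le C\kappa$.*

*Proof.* We may assume $\kappa>0$. Let $\Omega(R)$ be the supremum of $|\Gamma(p,s_2)-\Gamma(p,s_1)|/\kappa$ over all such $(p,s_1,s_2,\kappa)$ with $s_2\le Rs_1$. The function $\Omega$ is globally subanalytic and nondecreasing, and $0\le\Omega(R)\le\ln R$. It cannot grow like a positive power of $R$, so it is bounded. ∎

## 4. Nearly tight bounds for Poisson sums

### 4.1. Uniform approximation

Fix $M\in\mathbb Z^{r\times m}$ and let $\Lambda:=\ker M\cap\mathbb Z^m$. For $b\in\mathbb Z^r$ and $\mu\in[0,\infty)^m$, define
$$
Z_M(b,\mu):=\sum_{x\in\mathbb N_0^m:\ Mx=b}w(x),\qquad w(x):=\prod_j\frac{\mu_j^{x_j}}{x_j!}.
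$$
Up to the factor $e^{-\sum\mu_j}$, this is the probability that a vector of independent Poisson variables solves $Mx=b$.

**Proposition 4.1.** *The function $Z_M$ is approximable.*

Deleting the coordinates with $\mu_j=0$, we may assume $\mu>0$. We may also assume that the polyhedron $\{y\ge0:My=b\}$ is nonempty. Let $y=y(b,\mu)$ be the unique maximizer on it of the strictly concave function
$$
\Psi(y):=\sum_j\bigl(y_j\ln\mu_j-y_j\ln y_j+y_j\bigr).
$$
The slope of $\Psi$ at $y_j=0$ is infinite. So $y_j>0$ unless the $j$th coordinate vanishes on the whole polyhedron. On its support, $y$ is characterized by $My=b$ and the equations $\prod_j(y_j/\mu_j)^{v_j}=1$, where $v$ runs through a basis of the vectors in $\Lambda$ supported there. Hence $y$ is semialgebraic.

Let the $\kappa$ columns of $V$ form a basis of $\Lambda$. If $b\in M\mathbb Z^m$ and $y>0$, put
$$
Z_M^*(b,\mu):=e^{\Psi(y)}\Bigl[(2\pi)^{m-\kappa}\det\bigl(V^{\mathsf T}\operatorname{diag}(y)^{-1}V\bigr)\prod_jy_j\Bigr]^{-1/2},
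$$
and put $Z_M^*:=0$ otherwise. This is the classical normal approximation for conditioned Poisson variables [16].

The function $Z_M^*$ is basic. Indeed, choose a rational matrix $W$ with $MWb=b$ on the column space of $M$. The vector $(\ln(\mu_j/y_j))_j$ is orthogonal to $\ker M$, which contains $y-Wb$. Therefore
$$
e^{\Psi(y)}=e^{\sum_jy_j}\prod_i\xi_i^{b_i},\qquad\xi_i=\prod_j(\mu_j/y_j)^{W_{ji}}.
$$
By the Smith normal form, the condition $b\in M\mathbb Z^m$ consists of linear equations and congruences to a modulus determined by $M$.

We need two lemmas, which are proved in Section 4.2.

**Lemma 4.2.** *Suppose $Z_M(b,\mu)>0$. Let $X$ take each value $x\in\mathbb N_0^m$ satisfying $Mx=b$ with probability $w(x)/Z_M(b,\mu)$. Then*
$$
\mathbb E|X_j-y_j|\le C\sqrt{1+y_j}
$$
*for all $j$, where $C$ depends only on $M$.*

**Lemma 4.3.** *For $b\in M\mathbb Z^m$, we have $Z_M/Z_M^*\to1$ uniformly as $\min_jy_j\to\infty$.*

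*Proof of Proposition 4.1.* Fix $\varepsilon>0$ and a point $\eta$ of the compact space $[0,\infty]^m$. Let $J$ be the set of indices with $\eta_j=\infty$, and let $I$ be its complement. Splitting the columns of $M$ accordingly gives
$$
Z_M(b,\mu)=\sum_{z\in\mathbb N_0^I}\ \prod_{i\in I}\frac{\mu_i^{z_i}}{z_i!}\ Z_{M_J}(b-M_Iz,\mu_J). \tag{6}
$$
If $J$ is empty, the last factor is the indicator of $b=M_Iz$ and needs no approximation. Let $y^z$ denote the maximizer belonging to the last factor, when it exists. By Lemma 4.3, choose $L$ such that this factor equals $Z^*_{M_J}$ up to relative error $\varepsilon$ whenever $\min_j y^z_j\ge L$.

Keep only the terms of (6) with $\max_i z_i\le K$ and $\min_jy^z_j\ge L$. We claim that, for suitable constants $K$ and $L'$, the omitted terms add up to at most $\varepsilon Z_M$ whenever
$$
y_i<\eta_i+1\quad(i\in I),\qquad y_j>L'\quad(j\in J). \tag{7}
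$$
We may assume $Z_M>0$. Lemma 4.2 gives $\Pr\{\max_{i\in I}X_i>K\}\le\varepsilon/2$ for large $K$.

Next, consider a nonzero term with $y^z_j<L$ for some $j$. Lemma 4.2 for $M_J$ gives $\mathbb E[X_j\mid X_I=z]\le L_1$, where $L_1$ depends only on $L$ and $M$. Thus $X_j\le2L_1$ with conditional probability at least $1/2$. All such $z$ together have probability at most
$$
2\sum_{j\in J}\Pr\{X_j\le2L_1\}.
$$
By Lemma 4.2 for $M$, this is at most $\varepsilon/2$ when $L'$ is large. The claim follows.

Replacing $Z_{M_J}$ by $Z^*_{M_J}$ in the retained terms gives a closed form. It has relative error $O(\varepsilon)$ whenever $y$ lies in the neighbourhood (7) of $\eta$. Finitely many such neighbourhoods cover $[0,\infty]^m$, and membership of $y(b,\mu)$ in each is a semialgebraic condition. This gives a single closed form. Its modulus can be chosen to depend only on the submatrices $M_J$. ∎

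### 4.2. Proofs of Lemmas 4.2 and 4.3

*Proof of Lemma 4.2.* The case $\Lambda=\{0\}$ is trivial. Otherwise, choose a finite set of generators for the monoid of points of $\Lambda$ in each closed orthant, as in the construction of Graver [17]. Let $\Delta$ bound the absolute values of their entries.

Every $v\in\Lambda$ is a sum of generators from an orthant containing $v$. Every $v\in\ker M$ is a nonnegative combination of at most $m$ such generators. No cancellation occurs in any coordinate of these sums.

Call $x\in\mathbb N_0^m$ *feasible* if $Mx=b$, and let $x^*$ be a feasible point of maximal weight.

**Step 1: $|x_j^*-y_j|\le m\Delta$.** This is a proximity argument of the type used in [18]. Write $y-x^*$ as a combination as above. It suffices to show that no coefficient exceeds 1.

Suppose the coefficient of a generator $g$ does. Whenever $g_j\ne0$, the number $x_j^*+g_j$ lies strictly between $x_j^*$ and $y_j$. In particular, $x^*+g$ is feasible. For either sign of $g_j$,
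$$
\ln\frac{(x_j^*+g_j)!}{x_j^*!}\le g_j\ln(x_j^*+g_j).
$$
Hence, for all small $s>0$,
$$
0\ge\ln\frac{w(x^*+g)}{w(x^*)}\ge\sum_{g_j\neq0}g_j\ln\frac{\mu_j}{x_j^*+g_j}>\sum_{g_j\ne0}g_j\ln\frac{\mu_j}{y_j-sg_j}=-\frac{d}{ds}\Psi(y-sg).
$$
This contradicts the maximality of $y$.

**Step 2: the weights around $x^*$.** Put $\sigma_j:=\sqrt{1+x_j^*}$ and $\|v\|:=\sum_j|v_j|/\sigma_j$. If $x^*+v$ is feasible, then
$$
\ln\frac{w(x^*+v)}{w(x^*)}=\ell(v)-\sum_jD_j(v_j),\qquad\ell(v):=\sum_jv_j\ln\frac{\mu_j}{\sigma_j^2},
$$
where
$$
D_j(u):=\begin{cases}\sum_{i=0}^{u-1}\ln(1+i/\sigma_j^2),&u\ge0,\\[2pt]-\sum_{i=1}^{|u|}\ln(1-i/\sigma_j^2),&-x_j^*\le u<0.\end{cases}
$$
With $C_1:=\Delta(\Delta+1)$ and a constant $C_2$, we have
$$
\begin{aligned}
D_j(u)&\le C_1|u|/\sigma_j&&\text{if }|u|\le\Delta,\\
D_j(u)&\le2&&\text{if }|u|<\sigma_j,\\
D_j(u)&\ge(C_1+1)|u|/\sigma_j-C_2&&\text{for all }u\ge-x_j^*.
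\end{aligned} \tag{8}
$$
For the first two bounds, use $\ln(1+x)\le x$ and $-\ln(1-i/\sigma_j^2)\le i/(\sigma_j^2-i)$. Since $\sigma_j^2-i\ge1$, the denominator is at least $\sigma_j^2/(i+1)$. It is at least $\sigma_j^2/2$ when $i<\sigma_j$.

For the third bound, note that $D_j(u)\ge\sum_{i<|u|}\ln(1+i/\sigma_j^2)$. Each term with $i\ge K\sigma_j$ is at least $\ln(1+K)/\sigma_j$. Now choose $K$ with $\ln(1+K)=C_1+1$.

Decompose $v$ into generators $g$. Each $x^*+g$ is feasible, so the maximality of $x^*$ gives $\ell(g)\le\sum_jD_j(g_j)\le C_1\|g\|$. Summation yields $\ell(v)\le C_1\|v\|$. By (8),
$$
w(x^*+v)\le e^{mC_2}e^{-\|v\|}\,w(x^*). \tag{9}
$$
If $v\in\Lambda$ and $\|v\|<1$, then $v_j^2\le x_j^*$, so both $x^*+v$ and $x^*-v$ are feasible. Consequently $\ell(v)=-\ell(-v)\ge-C_1$, and
$$
w(x^*+v)\ge e^{-C_1-2m}\,w(x^*). \tag{10}
$$

**Step 3: counting.** Let $n_0$ be the number of $v\in\Lambda$ with $\|v\|<1$. By taking differences, every ball of radius $1/3$ contains at most $n_0$ points of $\Lambda$. A ball of radius $R$ therefore contains at most $(1+6R)^mn_0$ of them.

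By (10), $Z_M\ge e^{-C_1-2m}n_0w(x^*)$. Summing (9) over the shells $R-1\le\|v\|<R$ then bounds $\mathbb E\|X-x^*\|$ by a constant depending only on $M$. Step 1 completes the proof. ∎

*Proof of Lemma 4.3.* The integer solutions of $Mx=b$ form a translate of $\Lambda$ in $y+\ker M$. One of them is within bounded distance of $y$, so $Z_M>0$ when $\min_jy_j$ is large. For feasible $x$,
$$
w(x)=e^{\Psi(y)}\prod_j\frac{e^{-y_j}y_j^{x_j}}{x_j!}.
$$
Put $\zeta_j:=(x_j-y_j)/\sqrt{y_j}$. For fixed $K$, Stirling's formula shows that the last product is $(1+o(1))e^{-|\zeta|^2/2}\prod_j(2\pi y_j)^{-1/2}$, uniformly on $|\zeta|\le K$.

The points $\zeta$ form a translated lattice in a $\kappa$-dimensional linear subspace. Its basis $\operatorname{diag}(y)^{-1/2}V$ tends to zero, and its covolume is the square root of the determinant in $Z_M^*$. By Riemann summation, the terms with $|\zeta|\le K$ add up to $(\gamma_K+o(1))Z_M^*$. Here $\gamma_K$ is the standard Gaussian measure of the ball of radius $K$ in $\mathbb R^\kappa$.

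By Lemma 4.2, the other terms make up a fraction $O(1/K)$ of $Z_M$. Let $K\to\infty$. ∎

## 5. Nearly tight bounds for integrals

**Theorem 5.1.** *If $F(b,p,t)$ is approximable and measurable in $t\in\mathbb R^N$, then $\int F(b,p,t)\,dt$ is approximable.*

The idea is that the mass of the integrand lies in boundedly many intervals on which it is nearly constant, except where it behaves like $1/s$ over many scales. Behaviour like $s^{-1+\eta}$ with an arbitrarily small nonzero $\eta$ would lead outside the class (1). The integrality of $b$ rules this out.

*Proof.* A function with finite integral is finite almost everywhere. By Tonelli's theorem and positivity, it therefore suffices to treat $N=1$ and one basic function. The factor $\chi(b)$ is unaffected by integration and is omitted.

Fix $0<\varepsilon\le1/4$. Below, a *constant* may depend on the integrand and on $\varepsilon$, but not on $(b,p)$. All subdivisions use a bounded number of intervals with semialgebraic or infinite endpoints. Relative errors on different intervals do not accumulate, since the integrand is nonnegative. In the cases identified below as divergent, we assign the value zero, as (2) permits.

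**Step 1: preparation.** Where $B_l<4$, replace $\ln B_l$ by $j(B_l^{1/j}-1)$ with a large integer $j$, and absorb this factor into $A$. After splitting into finitely many terms, we may assume $B_l\ge4$. Put
$$
H:=Ae^g\prod_i\xi_i^{b_i}.
$$
Subdivide so that all the semialgebraic functions are $C^1$ in $t$, and keep only the intervals on which $A>0$. On these, $\partial_t\ln H$ is semialgebraic.

Apply Proposition 3.1 simultaneously to $A$, the $\xi_i$, the $B_l$, and $\partial_t\ln H$. On each resulting interval, substitute $s=|t-\vartheta|$. We obtain
$$
A=a_0s^{\alpha_0}u_0,\quad\xi_i=a_is^{\alpha_i}u_i,\quad B_l=c_ls^{\beta_l}v_l,\quad\varphi:=s\,\partial_s\ln H=as^{\gamma}u. \tag{11}
$$
The coefficients depend only on $(b,p)$, the exponents are rational constants, and $u_0,u_i,v_l,u$ are within $\varepsilon$ of 1.

At the cost of a relative error $O(\varepsilon)$, replace $\ln B_l$ by $L_l(s):=\ln(c_ls^{\beta_l})$. Note that $L_l\ge1$. With $L:=\prod_lL_l$ and $\beta:=\sum_l|\beta_l|$, we have
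$$
|s\,\partial_s\ln L|\le\beta. \tag{12}
$$
It remains to approximate $\int HL\,ds$.

Call an interval $(s_1,s_2)$ *short* if $(1+\sup|\varphi|)\ln(s_2/s_1)$ is bounded by a constant. Cut a short interval at a bounded number of points in geometric progression, so that $\ln(HL)$ varies by at most $\varepsilon$ on each piece. On each piece, the integral equals the length times the value of $HL$ at the midpoint, up to relative error $O(\varepsilon)$. That product is a basic function. This settles short intervals.

Let $K\ge4(1+\beta+|\gamma|)$ be a large constant. We treat the ranges $|a|s^\gamma\ge K$ and $|a|s^\gamma<K$ separately.

**Step 2: the range $|a|s^\gamma\ge K$.** Write the integral as $\int E\,ds/s$ with $E:=sHL$. By (11) and (12), $E$ is monotone and
$$
\tfrac12|a|s^\gamma\le|s\,\partial_s\ln E|\le2|a|s^\gamma.
$$
Let $s_*$ be the endpoint towards which $E$ increases. If $s_*$ is $0$ or $\infty$, the integral diverges. Otherwise, let $E_*$ be the limit of $E$ at $s_*$, and put
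$$
\lambda:=|a|s_*^\gamma\ge K,\qquad x:=|\ln(s/s_*)|,\qquad x_0:=\frac1{1+|\gamma|},\qquad x_1:=\frac{x_0K}{\lambda}.
$$
Then $1/\lambda\le x_1\le x_0\le1$. For $x\le x_0$, the function $\ln E$ decreases in $x$ at a rate between $\lambda/6$ and $6\lambda$. Beyond $x_0$, it decreases at a rate of at least 1. The part $x>x_1$ therefore contributes at most
$$
E_*\bigl(6\lambda^{-1}e^{-x_0K/6}+e^{-x_0\lambda/6}\bigr).
$$
If this part is nonempty, the part $x\le1/\lambda$ contributes at least $e^{-6}E_*/\lambda$. For large $K$, the ratio of the two quantities is at most $\varepsilon$ for all $\lambda\ge K$.

We may thus discard everything beyond the semialgebraic point $s_*(1+2x_1)^{\pm1}$, at which $x_1\le x\le2x_1$. The remaining interval is short.

**Step 3: the range $|a|s^\gamma<K$.** Here $|\varphi|\le2K$. By (11), $\ln H$ differs from $\delta\ln s+\Gamma$ by a quantity independent of $s$, where
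$$
\delta:=\alpha_0+\sum_ib_i\alpha_i,\qquad\Gamma:=g+\ln u_0+\sum_ib_i\ln u_i.
$$
The function $\Gamma$ is globally subanalytic in $(b,p,s)$, because the $u_i$ take values in $[1/2,2]$. The function $\eta:=s\,\partial_s\Gamma=\varphi-\delta$ is semialgebraic. Let $C$ be the constant of Lemma 3.2, and subdivide according to whether $|\eta|>\varepsilon/C$.

On an interval $(s_1,s_2)$ with $|\eta|>\varepsilon/C$, the function $\eta$ has constant sign and oscillation at most $4K$. Lemma 3.2, applied to compact subintervals, gives
$$
\inf|\eta|\cdot\ln(s_2/s_1)\le C\,(\inf|\eta|+4K).
$$
Hence $\ln(s_2/s_1)\le C+4KC^2/\varepsilon$, and the interval is short.

On an interval with $|\eta|\le\varepsilon/C$, we have $|\delta|\le2K+1$. Since $b$ is an integer vector and the $\alpha_i$ are rational, this leaves only finitely many values of $\delta$. Each value is specified by a linear equation in $b$, so we may fix it. By Lemma 3.2, $\Gamma$ varies by at most $\varepsilon$. For a semialgebraic point $s_0$ of the interval, it follows that
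$$
H(s)=(1+O(\varepsilon))\,H(s_0)(s/s_0)^\delta.
$$

**Step 4: the integral $\int_{s_1}^{s_2}s^\delta L\,ds$.** Suppose first that $\delta\ne-1$. Let $s_*$ be the endpoint towards which $s^{\delta+1}$ increases. Since $L\ge1$, the integral diverges if $s_*$ is $0$ or $\infty$. Otherwise, put $x=|\ln(s/s_*)|$. The inequality $L_l\ge1$ gives
$$
(1+\beta x)^{-1}\le L_l(s)/L_l(s_*)\le1+\beta x.
$$
In the variable $x$, the integrand is proportional to $e^{-|\delta+1|x}L$. All but a fraction $\varepsilon$ of the integral thus comes from the part where $x$ is at most a constant. That part is short.

Finally, suppose $\delta=-1$. The integral is finite only if $0<s_1<s_2<\infty$. Each $L_l$ is affine in $\ln s$, so
$$
\int_{s_1}^{s_2}L\,\frac{ds}s=\ln\frac{s_2}{s_1}\int_0^1\prod_l\bigl[(1-x)L_l(s_1)+xL_l(s_2)\bigr]dx.
$$
Expanding the product gives a positive combination of products of logarithms of semialgebraic functions that are at least 1. After multiplication by $s_0H(s_0)$, this is a closed form. ∎

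## 6. Nearly tight bounds for the tail probabilities

### 6.1. Factorial sums

*Proof of Theorem 2.4.* If $e_j\le-2$, replace $x_j$ by $|e_j|$ variables that are constrained to be equal. Give each the exponent $-1$, and attach $\theta_j$ to only one of them. We may thus assume $e_j\ge-1$ for all $j$.

Use $x!=\int_0^\infty t^xe^{-t}dt$ for $e_j+1$ factors $x_j!$. By Tonelli's theorem, (4) equals
$$
\int_{t>0}Z_M\bigl(b,\mu(\theta,t)\bigr)\,e^{-\sum_{j,l}t_{jl}}\,dt,\qquad\mu_j(\theta,t):=\theta_j\prod_{l=1}^{e_j+1}t_{jl}.
$$
Proposition 4.1 and Theorem 5.1 now apply. ∎

### 6.2. Markov chains

*Proof of Theorem 2.1.* We use the classical enumeration of paths by their last exits [19], which is equivalent to Whittle's formula for transition counts [20].

Fix a set of states $U$ and states $u,v\in U$. A path from $u$ to $v$ that visits exactly $U$ is encoded by the ordered list of successors of each state. Let $N_{ij}$ count the entries $j$ in the list of $i$. A family of lists comes from such a path if and only if

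- $\sum_jN_{ij}-\sum_jN_{ji}=\mathbf 1_{i=u}-\mathbf 1_{i=v}$ for all $i\in U$, and
- the last entries of the lists of the states $i\ne v$ form a spanning tree $\tau$ of $U$ directed towards $v$.

Given $\tau$, the other entries can be ordered freely. Write $x_{ij}:=N_{ij}-\mathbf 1_{(i,j)\in\tau}$ and $x_i:=\sum_jx_{ij}$. Then
$$
T_{n,k}(\nu,P)=\sum_{U,u,v,\tau}\nu_u\prod_{(i,j)\in\tau}P_{ij}\ \sum_x\ \prod_{i\in U}x_i!\prod_{i,j\in U}\frac{P_{ij}^{x_{ij}}}{x_{ij}!}. \tag{13}
$$
The inner sum is subject to the balance equations above and to
$$
\sum_{i,j}N_{ij}=n,\qquad\sum_{i,j}N_{ij}f(i,j)\le k.
$$
After slack variables are added, the inner sum has the form (4). Its matrix depends only on $U$ and $f$, and its vector $b$ is an integer affine function of $(n,k)$. The number of outer terms depends only on $d$. Theorem 2.4 completes the proof. ∎

For Theorem 2.2 we need the usual saddle-point approximation with a semialgebraic error constant. The proof is in Appendix A.

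**Lemma 6.1.** *Let $f$ be as in Theorem 2.2. Consider the set on which $P$ has positive entries and $k/n$ lies strictly between $\min f$ and the stationary mean. On this set there are a positive basic function $R$ and a semialgebraic function $C(\nu,P,k/n)$ such that $|T_{n,k}/R-1|\le C/\sqrt n$.*

*Proof of Theorem 2.2.* Take $G$ from Theorem 2.1. On the set in Lemma 6.1, which is semialgebraic, put
$$
T^\downarrow:=\max\{G,\ R(1-C/\sqrt n)\},\qquad T^\uparrow:=\min\{(1+\varepsilon)G,\ R(1+C/\sqrt n)\}.
$$
Elsewhere, use $G$ and $(1+\varepsilon)G$. ∎

*Proof of Corollary 2.3.* Let $q$ be a multiple of the product of the modulus in Theorem 2.1 and the denominators of $a$. On a residue class modulo $q$, the factors $\chi$ are constant and $k$ is affine in $n$.

A semialgebraic function of $n$ has a convergent Puiseux expansion at infinity. So every basic function is eventually zero or asymptotic to an expression of the form (3). The ratio of two such expressions has a limit in $[0,\infty]$. Hence the same alternative holds for closed forms.

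Let $G_\varepsilon$ be the closed form in Theorem 2.1. Unless $G_1$ is eventually zero, $G_\varepsilon/G_1$ has a finite positive limit for each $\varepsilon$. The upper and lower limits of $T_{n,k}/G_1$ then differ by a factor of at most $1+\varepsilon$. Since $\varepsilon$ is arbitrary, they agree. ∎

### 6.3. Continuous time

In continuous time no lattice condition is needed, and the observable can be one of the variables.

**Proposition 6.2.** *Fix $d$. For a chain on $d$ states with generator $Q$ and initial distribution $\nu$, the probability $\Pr\{\int_0^tf(X_s)\,ds\le y\}$ is an approximable function of $t>0$, $y\in\mathbb R$, $f\in\mathbb R^d$, $\nu$, and $Q$.*

*Proof.* Decompose the sequence of jumps as in (13). Each state $i\in U$ is visited $x_i+1$ times. Integration over holding times with total $\ell_i$ gives the factor $e^{Q_{ii}\ell_i}\ell_i^{x_i}/x_i!$. The probability is therefore
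$$
\sum_{U,u,v,\tau}\nu_u\prod_{(i,j)\in\tau}Q_{ij}\int e^{\sum_iQ_{ii}\ell_i}\,Z_M\bigl(b,(\ell_iQ_{ij})_{i\ne j}\bigr)\prod_{i\in U\setminus\{v\}}d\ell_i.
$$
Here $Mx=b$ denotes the balance equations. The domain is given by $\ell_i>0$, $\sum_i\ell_i=t$, and $\sum_i\ell_if(i)\le y$, and is semialgebraic. Apply Proposition 4.1 and Theorem 5.1. ∎

## 7. Nonexistence for nonlattice observables

The obstruction is that the convex hull of the integer points in a triangle can have arbitrarily many vertices, a fact known in integer programming [21]. As $p$ degenerates, the tail probability detects these vertices.

*Proof of Theorem 2.5.* After an increasing affine change of $f$ and the corresponding change of $y$, the two smallest values of $f$ are $0$ and $1$. By assumption, some other value is an irrational number $\alpha>1$.

For $0<\eta<\alpha-1$ and $s>0$, let $p(s,\eta)$ give three states with values $0,1,\alpha$ probabilities proportional to $1,e^s,e^{s(\alpha-\eta)}$. If $n\ge y\ge0$, the multinomial formula yields
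$$
\lim_{s\to\infty}\frac1s\ln\Pr\{S_n\le y\}=\max_{\substack{i,j\in\mathbb N_0\\ i+\alpha j\le y}}\bigl[i+(\alpha-\eta)j\bigr]-n(\alpha-\eta). \tag{14}
$$

Suppose (5) holds. Then (14) equals $h(\omega(n,y),\eta)$, where
$$
h(\omega,\eta):=\lim_{s\to\infty}\frac1s\ln G\bigl(\omega,p(s,\eta)\bigr),
$$
and $h:=0$ where this is undefined or infinite. The function $h$ is definable. So is the family of sets on which $h(\omega,\cdot)$ is not differentiable. In an o-minimal structure, the members of a definable family have a bounded number of connected components [11]. Hence the number of corners of the piecewise linear function (14) of $\eta$ is bounded independently of $n$ and $y$.

We show that this is false. Choose $y_0\notin\mathbb Z+\alpha\mathbb Z$, and let $\delta_j$ be the fractional part of $y_0-\alpha j$. All $\delta_j$ are positive, and $\inf_{j\ge0}\delta_j=0$ because $\alpha$ is irrational. Put
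$$
\phi(\eta):=\min_{j\in\mathbb N_0}(\delta_j+\eta j).
$$
Then $\phi(\eta)\to0$ as $\eta\downarrow0$. No single $j$ can attain the minimum for all small $\eta$, since $\delta_j>0$. So $\phi$ has infinitely many corners accumulating at 0.

Given $\eta_0>0$, take $y\in y_0+\mathbb Z$ with $y\ge\alpha/\eta_0$, and take $n\ge y$. For a given $j\le y/\alpha$, the best $i$ in (14) is $y-\alpha j-\delta_j$. For $\eta>\eta_0$, only indices $j\le1/\eta_0$ matter in $\phi$. Thus the maximum in (14) equals $y-\phi(\eta)$ on $(\eta_0,\alpha-1)$. The number of its corners tends to infinity as $\eta_0\downarrow0$, a contradiction. ∎

## 8. Conclusion

The universal bounds of Zhu, Li, and Hayashi belong to a class of formulas that is closed under integration up to an arbitrarily small relative error. This class gives bounds satisfying (C1) and (C2) for finite Markov chains with fixed integer observables, and for convergent nonnegative factorial sums with fixed constraints. For real observables of the state in discrete time, the lattice condition is also necessary.

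Our formulas are not short and explicit like those of [1], and their length as a function of $d$, $f$, and $\varepsilon$ remains to be estimated. Criterion (C3) has been established here only in the setting of Theorem 2.2.

## Appendix A. Proof of Lemma 6.1

For complex $w\ne0$, let $P_w:=(P_{ij}w^{f(j)})_{ij}$, so that $\mathbb E\,w^{S_n}=\nu P_w^n\mathbf 1$. Let $\lambda(z)$ be the Perron root of $P_z$ for $z>0$, and write $\Theta:=w\,d/dw$.

As $z$ increases from 0 to 1, $\Theta\ln\lambda(z)$ increases from $\min f$ to the stationary mean, and $\sigma^2:=\Theta^2\ln\lambda(z)$ is positive [22]. Choose $z\in(0,1)$ with $\Theta\ln\lambda(z)=k/n$. This $z$ is semialgebraic in $(P,k/n)$. With $w=ze^{i\theta}$,
$$
T_{n,k}=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\nu P_w^n\mathbf 1}{(1-w)\,w^k}\,d\theta. \tag{15}
$$

Near $z$, the Perron root continues analytically as a simple eigenvalue $\lambda(w)$ with spectral projection $\Pi_w$. Put $a(w):=\nu\Pi_w\mathbf 1/(1-w)$, so that $a(z)>0$.

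At every other point of the circle $|w|=z$, the spectral radius of $P_w$ is less than $\lambda(z)$. Indeed, equality would force $e^{i\theta f(j)}$ to be independent of $j$, by Wielandt's theorem applied to the diagonal entries. The assumption on the greatest common divisor excludes this.

Consequently there are $\delta,\rho_1,\rho_2\in(0,1)$ and $K\ge1$ with the following properties on $|w|=z$.

1. If $|w-z|\le\delta z$, exactly one eigenvalue $\lambda(w)$, counted with multiplicity, lies outside the circle of radius $\rho_1\lambda(z)$. The resolvent has norm at most $K$ on that circle, and
$$
|\Theta^2\ln\lambda(w)-\sigma^2|\le\sigma^2/2,\qquad|\Theta^3\ln\lambda(w)|\le K,\qquad|\Theta a(w)|\le K.
$$
2. If $|w-z|>\delta z$, all eigenvalues lie inside the circle of radius $\rho_2\lambda(z)$, on which the resolvent has norm at most $K$.

By implicit differentiation, these conditions are semialgebraic. We may therefore choose $\delta,\rho_1,\rho_2,K$ as semialgebraic functions of $(\nu,P,k/n)$. Below, $C$ denotes any such function.

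Divide (15) by $\lambda(z)^nz^{-k}$. By Cauchy's formula for $P_w^n$, the second arc and the remaining eigenvalues on the first arc contribute at most $C(\rho_1^n+\rho_2^n)$. This is at most $C/n$, because $\rho^n\le1/(n(1-\rho))$.

What remains of the integrand on the first arc is $a(w)e^{nh(\theta)}$, where
$$
h(\theta):=\ln\frac{\lambda(w)}{\lambda(z)}-\frac{i\theta k}n.
$$
We have $h(0)=h'(0)=0$. Hence $\operatorname{Re}h\le-\sigma^2\theta^2/4$ and $|h+\sigma^2\theta^2/2|\le K|\theta|^3$, which give
$$
\bigl|a(w)e^{nh(\theta)}-a(z)e^{-n\sigma^2\theta^2/2}\bigr|\le K\bigl(|\theta|+a(z)\,n|\theta|^3\bigr)e^{-n\sigma^2\theta^2/4}.
$$
The right side has integral at most $C/n$. Extending the Gaussian integral to the whole line also costs at most $C/n$, since the first arc contains $|\theta|\le\delta$. The lemma follows with
$$
R:=\frac{a(z)}{\sigma\sqrt{2\pi n}}\,\lambda(z)^nz^{-k}.\qquad∎
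$$
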